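# A Sharp Proximity Threshold for Distributed Constrained Online Learning on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ agents that choose actions in the unit ball of $\mathbb R^n$, $n\ge2$, over a horizon $T$. Actions are subject to time varying convex Lipschitz local constraints and to proximity constraints that keep neighbors within distance $\sqrt\gamma$. Messages take one unit of time per edge. The agents know that some fixed configuration satisfies all local constraints and keeps neighbors within $\rho=\sqrt\gamma/c$. We determine when the fit, that is, the largest accumulated violation of a constraint, can be made independent of the network. The threshold for $c$ is the Lipschitz constant $\kappa_n$ of the Steiner point, which is $4/\pi$ in the plane. If $c\ge\kappa_n$, fit at most $2n$ is attainable on every network. If $1\le c<\kappa_n$ and $\rho$ is small enough, there are networks of degree three on which every strategy has fit $\Omega(\min\{T,\log N\})$, even with constant constraints and no costs. This order is attained whenever $c>1$. For $c>1$, bounded degree and convex Lipschitz costs, we also obtain constant regret per agent with fit $O(\log T+\log N)$, and with fit $O(\log T)$ if $c>\kappa_n$.

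## I. Introduction

Sensor networks, robot teams and systems of personalized learners all involve agents that must meet their own requirements while acting much like their neighbors. When the requirements vary across the network, exact consensus may be impossible. It can be replaced by proximity constraints, which only ask neighboring actions to be close [3]. Each constraint then involves at most two agents, so one may hope for guarantees that do not deteriorate as the network grows.

In the online version of the problem, costs and constraints change arbitrarily and are observed causally. Performance is measured by regret, the excess cost over a clairvoyant fixed solution, and by fit, the accumulated constraint violation [2]. In continuous time, saddle point controllers attain constant regret and $O(\sqrt T)$ fit, for one agent [2] and on a given network [4]. In discrete time, recent centralized methods attain $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ or $O(\sqrt T)$ violation [5], [6]. Distributed methods are studied in [7].

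The closest work is that of Paternain, Lee, Zavlanos and Ribeiro [1], who combine time varying local constraints with the proximity constraints $\|x_i-x_j\|^2\le\gamma$. At a fixed gain, their energy inequality gives constant regret per agent and fit $O(\sqrt{NT})$ for this relaxed problem (Remark 1). We ask how far the dependence on $N$ can be reduced. The answer depends on the ratio $c$ between the distance $\sqrt\gamma$ allowed to the agents and the distance $\rho$ needed by a clairvoyant. With unit latency per edge, $n\ge2$ and $\rho$ small, the optimal worst case fit is

$$
\Theta(\min\{T,\log N\})\ \text{ if } 1<c<\kappa_n,\qquad\qquad O(1)\ \text{ if } c\ge\kappa_n .
$$

The lower bound also holds at $c=1$. It covers randomized strategies that know the graph and send messages of any size. A version of it applies to the dynamics of [1], which have no latency. On networks of bounded degree, the same threshold decides whether regret per agent and fit can both be sublinear uniformly in the network.

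Several ingredients are known. The Steiner point has the least Lipschitz constant among maps that select a point from each convex body [8], and it moves little along nested sets [9]. Shrinking sets against their neighbors and then taking a Steiner-type point comes from the theory of Lipschitz selections [10], [11]. The link between local consistency and functions on sets is classical in constraint satisfaction [12]. Lower bounds from large girth [13] and averaging of solutions over balls of logarithmic radius [14] are standard in distributed computing. Our treatment of costs uses perturbed leaders [15] and, as in [5], a weight that grows exponentially with past violation.

To our knowledge, the threshold itself is new. The result of [8] restricts only rules that map one set to one point, whereas an agent may also use its identity, random bits and the constraints of many other agents. Our main step shows that on regular networks of large girth this extra information does not help, because averaging turns any strategy into a selection rule.

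Section II states the problem and Section III describes three strategies. Section IV proves the lower and upper bounds. Section V evaluates the threshold and Section VI concludes.

## II. Online Learning with Proximity Constraints

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, neighborhoods $\mathcal N_i$ and hop distance $d(i,j)$. Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$. At time $t$, agent $i$ plays $x_i(t)\in B$ and has a cost $f_{0i}(t,\cdot)$ and a constraint $f_i(t,\cdot)\le0$. Several constraints at one node can be replaced by their maximum. The horizon $T$ is a positive integer, and *slot* $k$ is the interval $[k,k+1)$.

**Assumption 1.** The functions $f_{0i}(t,x)$ and $f_i(t,x)$ are integrable in $t$, and convex and 1-Lipschitz in $x\in B$.

**Assumption 2.** For a known $\rho>0$, there is $x^\dagger\in B^N$ such that

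$$
f_i(t,x_i^\dagger)\le0\quad(i\in\mathcal V,\ t\in[0,T]),\qquad \|x_i^\dagger-x_j^\dagger\|\le\rho\quad(ij\in\mathcal E).
$$

We denote the set of these configurations by $\mathcal X^\dagger$.

**Assumption 3.** The action $x_i(t)$ depends on the functions of agent $j$ only at times up to $t-d(i,j)$. It may also depend on the graph, the parameters and a shared random seed.

Assumption 2 is weaker than the existence of a common feasible action, which is assumed in [1]. Assumption 3 says that information crosses one edge per unit of time. We place no limit on computation or message size.

### A. Regret and Fit of the Relaxed Problem

Write the proximity radius as $\sqrt\gamma=c\rho$ with $c\ge1$. The fit is

$$
\mathcal F_T(c)=\max\Big\{\max_{i\in\mathcal V}\mathbb E\!\int_0^T[f_i(t,x_i(t))]^+dt,\ \ \max_{ij\in\mathcal E}\mathbb E\!\int_0^T\big[\|x_i(t)-x_j(t)\|-c\rho\big]^+dt\Big\},
$$

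where the expectation is over the seed. Using $\|x_i-x_j\|^2-\gamma$ as in [1] changes the edge terms by a factor between $2\sqrt\gamma$ and $4$. The regret is

$$
\mathcal R_T=\max_{x^\dagger\in\mathcal X^\dagger}\sum_{i\in\mathcal V}\mathbb E\int_0^T\big(f_{0i}(t,x_i(t))-f_{0i}(t,x_i^\dagger)\big)\,dt .
$$

**Definition 1.** The pair $(c,\rho)$ is *scalable* if for every $\Delta\ge2$ there is $h(T)=o(T)$ with the following property. For every $T$ and every network of degree at most $\Delta$, some strategy obeying Assumption 3 has $\mathcal F_T(c)\le h(T)$ and $\mathcal R_T\le Nh(T)$ in all environments obeying Assumptions 1 and 2.

**Remark 1.** The proof of Lemma 1 in [1] uses only convexity. Applied at $x^\dagger$, with a fixed gain and zero initial multipliers, it gives $\mathcal R_T=O(N)$. It also bounds the signed integrals of the local and proximity constraints by $O(\sqrt{NT})$, or by $O(\sqrt N)$ without costs. These are the bounds with which we compare.

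Proposition 1 in the arXiv version of [1] further asserts that $\int_0^T\|x_i-x_j\|\,dt=O(\sqrt T)$. Its proof omits a factor $T$ in Jensen's inequality, and the assertion fails for $\gamma>0$. Indeed, two agents with zero costs and constraints $f_i\equiv-1$ never move if they start less than $\sqrt\gamma$ apart. We therefore measure proximity rather than consensus, and evaluate each cost and constraint at the action of its owner.

## III. Distributed Online Selection

Let $du$ be the uniform probability measure on the unit sphere. For a nonempty compact convex $K\subseteq B$ with support function $h_K(u)=\max_{x\in K}\langle x,u\rangle$, define

$$
w(K)=\int h_K(u)\,du,\qquad s(K)=n\int h_K(u)\,u\,du,\qquad \kappa_n=n\int|u_1|\,du .
$$

We have $0\le w(K)\le1$, and the *Steiner point* $s(K)$ belongs to $K$ [16]. The definitions give

$$
\|s(K)-s(K')\|\le n\big(w(K)-w(K')\big)\qquad\text{if }K'\subseteq K. \tag{1}
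$$

Agent $i$ records its past constraints in the nested sets

$$
K_i(k)=\{x\in B: f_i(t,x)\le0\text{ for all }t\in[0,k)\},
$$

with $K_i(k)=B$ for $k\le0$. The first two strategies below ignore costs. The third adds costs to either of them.

**Refinement strategy.** Set $F_i(0)=B$ and

$$
F_i(k+1)=F_i(k)\cap K_i(k+1)\cap\bigcap_{j\in\mathcal N_i}\big(F_j(k)+\rho B\big). \tag{2}
$$

In slot $k$, agent $i$ plays $s(F_i(k))$. By induction $x_i^\dagger\in F_i(k)$ for $k\le T$, so these sets are nonempty. The update is a one hop version of the balanced refinement of [11].

**Patching strategy.** For $c>1$, let $\beta=(c-1)\rho/6$ and $R=\lceil\log(N+1)/\log(1+\beta)\rceil$. For nodes $i$ and $o$, put

$$
W_i(o)=(1+\beta)^{[R-d(i,o)]^+}-1,\qquad \pi_i(o)=W_i(o)/\|W_i\|_1 .
$$

Let $y^o(k)$ be the configuration of least norm on the nodes within $R$ hops of $o$ that has $y_j^o(k)\in K_j(k)$ and keeps neighbors within $\rho$. It exists by Assumption 2. Define

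$$
\hat y_i(k)=\sum_{o:\,d(i,o)<R}\pi_i(o)\,y_i^o(k)\in K_i(k).
$$

Agent $i$ knows this point by time $k+2R$. Fix a cover of $B$ by $M_\beta$ closed balls of diameter $\beta$. In slot $k$, agent $i$ takes the first ball $Q$ containing $\hat y_i(k-2R)$ and plays $s(K_i(k-2R)\cap Q)$.

**Learning strategy.** We begin with a learner for one agent. Let $\xi\in\mathbb R^n$ have density proportional to $e^{-\|\xi\|}$, and put

$$
\Psi(K,b,\theta)=\mathbb E\,h_K(\theta+b\xi).
$$

The learner receives vectors $v(t)$ and nonempty compact convex sets $B=K(0)\supseteq K(1)\supseteq\cdots$. It starts from $\theta=0$ and $b=b_0$. In slot $k$ it follows

$$
\dot\theta=-v(t),\qquad y(t)=\nabla_\theta\Psi(K(k),b,\theta(t)). \tag{3}
$$

At each integer time $k\ge1$ it computes

$$
I(k)=\min\Big\{2,\ \frac{\Psi(K(k-1),b,\theta(k))-\Psi(K(k),b,\theta(k))}{b}\Big\}.
$$

If the values of $I$ since the last doubling, including this one, sum to at least $2n+2$, it doubles $b$ and sets $J(k)=I(k)+2$. Otherwise it sets $J(k)=I(k)$. Note that $y(0)=0$. We put $y=0$ and $J=0$ at all times $t\le0$.

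Now let the degrees be at most $\Delta$, where $\Delta\ge2$. Fix $\sigma>0$ and set

$$
q=\lceil2/\sigma\rceil,\qquad P=4\Delta^q/\sigma,\qquad G=1+P\Delta,\qquad b_0=2G\big(1+(q+1)/\sigma\big). \tag{4}
$$

Each agent $i$ runs a learner $y_i$ on its sets $K_i(k)$. Call the edge $ij$ *stretched* at time $k$ if $\|y_i(k)-y_j(k)\|>\rho+2\sigma$. Let $e_{ij}(k)$ be the unit vector along $y_i(k)-y_j(k)$ if the edge is stretched, and zero otherwise. The input in slot $k$ is

$$
v_i(t)=\nabla\hat f_{0i}(t,y_i(t))+P\sum_{j\in\mathcal N_i}e_{ij}(k-1), \tag{5}
$$

where $\hat f_{0i}(t,x)=\min_{x'\in B}\{f_{0i}(t,x')+\frac12(1+t)^2\|x-x'\|^2\}$ is the Moreau envelope. On $B$ this function is convex and satisfies

$$
0\le f_{0i}-\hat f_{0i}\le\tfrac12(1+t)^{-2}. \tag{6}
$$

Its gradient has norm at most one and is $(1+t)^2$-Lipschitz. Since $y$ is Lipschitz in $\theta$ (Appendix B), the system (3), (5) has a unique solution, and $\|v_i\|\le G$.

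Finally, let $S(k)$ be the set of endpoints of edges stretched at time $k$. Put $\alpha_i(k)=[1-d(i,S(k))/q]^+$, with $\alpha_i(k)=0$ if $S(k)$ is empty. Let $z_i(t)$ be the action of one of the first two strategies, which we call the *anchor*. In slot $k$, agent $i$ plays

$$
x_i(t)=\big(1-\alpha_i(k-q)\big)\,y_i(t)+\alpha_i(k-q)\,z_i(t). \tag{7}
$$

The weight $\alpha_i(k-q)$ involves only nodes within $q$ hops. Thus all three strategies obey Assumption 3, and all are deterministic.

## IV. Infeasible, Feasible and Optimal Trajectories

The lower bound rests on a finite family of convex sets from which points cannot be selected with a Lipschitz constant much below $\kappa_n$. The following lemma is a finite, degree three form of the optimality of the Steiner point [8]. We prove it directly.

**Lemma 1.** *Let $1\le c<\kappa_n$. There are $\delta\in(0,1]$ and $\rho_0>0$, depending only on $n$ and $c$, such that for every $\rho\in(0,\rho_0]$ there exist a finite simple graph $H$ of degree at most three and nonempty compact convex sets $C_a\subseteq B$, $a\in H$, with the following properties.*

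1. *For every edge $ab$ of $H$, the Hausdorff distance between $C_a$ and $C_b$ is at most $\rho$.*
2. *No points $p_a$ satisfy both $\operatorname{dist}(p_a,C_a)\le2\rho$ at all vertices and $\|p_a-p_b\|\le(c+3\delta)\rho$ on all edges.*

*Proof.* See Appendix A. ∎

The sets on $H$ violate Assumption 2, but copies of them placed along a tree satisfy it. To use this, call an environment a *test environment* if it satisfies Assumption 2, has zero costs, and has

$$
f_i(t,x)=\operatorname{dist}(x,A_i)-\rho
$$

for nonempty compact convex sets $A_i\subseteq B$. Given a strategy and a time $\tau>0$, let $\bar x_i(\mathsf E)=\tau^{-1}\mathbb E\int_0^\tau x_i(t)\,dt$ be the mean action in the environment $\mathsf E$.

**Proposition 1 (Locality Forces Violation).** *Let $c,\delta,\rho$ be as in Lemma 1, let $r\ge1$ be an integer, and put $r_0=\lceil1/\rho\rceil$. Let $\mathcal G$ be regular of degree $\Delta\ge3$, with girth at least $2(r+r_0)+3$. Suppose that, for every node $i$,*

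$$
\|\bar x_i(\mathsf E)-\bar x_i(\mathsf E')\|\le\delta\rho \tag{8}
$$

*whenever the test environments $\mathsf E$ and $\mathsf E'$ agree within $r$ hops of $i$. Then in some test environment there is a node $i$ or an edge $ij$ with*

$$
\mathbb E\!\int_0^\tau f_i(t,x_i(t))\,dt>\delta\rho\tau\qquad\text{or}\qquad\mathbb E\!\int_0^\tau\big(\|x_i(t)-x_j(t)\|-c\rho\big)dt>\delta\rho\tau. \tag{9}
$$

*Proof.* Suppose that (9) never occurs. By Jensen's inequality, in every test environment all nodes and edges satisfy

$$
\operatorname{dist}(\bar x_i,A_i)\le2\rho,\qquad\|\bar x_i-\bar x_j\|\le(c+\delta)\rho. \tag{10}
$$

We will construct points that Lemma 1 forbids.

*Random labels.* For $a\in H$, let $L_a$ be the list of length $\Delta$ that contains each neighbor of $a$ once and is filled up with copies of $a$. Then $b\in L_a$ if and only if $a\in L_b$. By the girth condition, the nodes within $r+r_0$ hops of any edge of $\mathcal G$ induce a tree. We extend labels outward along such trees by the following rule. A node labeled $b$, whose parent is labeled $a$, removes one copy of $a$ from $L_b$ and gives the remaining entries to its children in uniformly random order, independently of all other choices.

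Let $\mathbb P_i^a$ be the law obtained by labeling node $i$ with $a$, giving the entries of $L_a$ to its neighbors in uniformly random order, and continuing to distance $r$. For edges $ij$ of $\mathcal G$ and $ab$ of $H$, let $\mathbb P_{ij}^{ab}$ be the law obtained by labeling $i$ with $a$ and $j$ with $b$, treating each as the parent of the other, and continuing to distance $r$ from $\{i,j\}$. By construction $\mathbb P_{ij}^{ab}=\mathbb P_{ji}^{ba}$.

Under $\mathbb P_i^a$, exactly one neighbor of $i$ receives the label $b$, and this neighbor is uniformly distributed. Conditioning on it gives

$$
\mathbb P_i^a=\frac1\Delta\sum_{j\in\mathcal N_i}\mathbb P_{ij}^{ab}\qquad\text{on the nodes within $r$ hops of }i. \tag{11}
$$

*Environments.* Given labels around an edge $ij$, define $\mathsf E_{ij}$ by assigning the set $C_a$ to each node labeled $a$ and the set $B$ to each unlabeled node. Define $\mathsf E_i$ in the same way, using only the labels within $r$ hops of $i$.

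We check that $\mathsf E_{ij}$ satisfies Assumption 2. Adjacent labeled nodes have equal or adjacent labels. Start with any point of the set at $i$ and move outward along the tree. By part 1 of Lemma 1, each labeled node has a point in its set within $\rho$ of the point of its predecessor. To a node at distance $r+l$ from $\{i,j\}$, with $1\le l\le r_0$, assign $1-l/r_0$ times the point of its ancestor at distance $r$. Assign zero to all remaining nodes. Every edge of the tree now has length at most $\rho$, and every other edge joins two nodes assigned zero. The same construction works for $\mathsf E_i$. Hence both are test environments.

*Averaging.* Define

$$
p_a=\frac1N\sum_{i\in\mathcal V}\mathbb E_i^a\big[\bar x_i(\mathsf E_i)\big].
$$

By (10) and the convexity of $C_a$, we have $\operatorname{dist}(p_a,C_a)\le2\rho$. For an edge $ab$ of $H$, apply (11) to both $p_a$ and $p_b$ to obtain

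$$
p_a-p_b=\frac1{N\Delta}\sum_{i\in\mathcal V}\sum_{j\in\mathcal N_i}\mathbb E_{ij}^{ab}\big[\bar x_i(\mathsf E_i)-\bar x_j(\mathsf E_j)\big].
$$

By (8), replacing $\mathsf E_i$ and $\mathsf E_j$ by $\mathsf E_{ij}$ changes each difference by at most $2\delta\rho$. By (10), the resulting difference has norm at most $(c+\delta)\rho$. Therefore $\|p_a-p_b\|\le(c+3\delta)\rho$, which contradicts Lemma 1. ∎

Latency makes (8) automatic, and this gives the main lower bound.

**Theorem 1 (Infeasibility Below the Threshold).** *Let $1\le c<\kappa_n$, take $\delta$ and $\rho_0$ from Lemma 1, and let $\rho\le\rho_0$. Let $\mathcal G$ be any regular network of degree at least three and girth $g$. For every strategy obeying Assumption 3, there is an environment obeying Assumptions 1 and 2, with zero costs and constant constraints, in which*

$$
\mathcal F_T(c)\ \ge\ \delta\rho\,\min\Big\{T,\ \frac g2-\frac1\rho-3\Big\}.
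$$

*In particular, for all large $N$ there is a network of degree three with at most $N$ nodes on which every such strategy has worst case fit $\Omega(\min\{T,\log N\})$. The implied constant depends only on $n,c,\rho$.*

*Proof.* Put $r=\tau=\min\{T,\lfloor(g-3)/2\rfloor-r_0\}$. This is at least the minimum in the statement, so we may assume $r\ge1$. Up to time $\tau$, the action of $i$ does not depend on nodes more than $r$ hops away. Hence the left side of (8) is zero, and (9) gives $\mathcal F_T(c)\ge\delta\rho r$.

For the last assertion we use the theorem of Erdős and Sachs [17]: for every $g\ge3$ there is a connected 3-regular graph with girth at least $g$ and at most $2^{g+1}$ nodes. ∎

The next theorem shows that neither the constant $\kappa_n$ nor, for $c>1$, the order $\log N$ can be improved.

**Theorem 2 (Feasibility).** *Under Assumptions 1 and 2, the following hold on every network and for every $T$.*

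1. *If $c\ge\kappa_n$, the refinement strategy has $\mathcal F_T(c)\le2n$.*
2. *If $c>1$, the patching strategy never violates a proximity constraint and has*
$$
\mathcal F_T(c)\le\min\{2T,\ M_\beta(n+2)(2R+1)\}=O(\min\{T,\log N\}),
$$
*with a constant depending only on $n$ and $(c-1)\rho$.*

*Proof.* For part 1, put $D_i^k=h_{F_i(k)}-h_{F_i(k+1)}\ge0$. By telescoping,

$$
\sum_{k=0}^{T-1}\int D_i^k(u)\,du\le1. \tag{12}
$$

The point $s(F_i(k+1))$ satisfies all constraints of agent $i$ in slot $k$. By (1), $f_i(t,x_i(t))\le n\int D_i^k\,du$ throughout that slot. The total local violation is therefore at most $n$.

For an edge $ij$, (2) gives $h_{F_i(k+1)}\le h_{F_j(k)}+\rho$ on the sphere, and the same holds with $i$ and $j$ exchanged. Thus

$$
|h_{F_i(k)}-h_{F_j(k)}|\le\rho+D_i^k+D_j^k .
$$

For every unit vector $e$ and every $t$ in slot $k$, it follows that

$$
\langle x_i(t)-x_j(t),e\rangle=n\int\big(h_{F_i(k)}-h_{F_j(k)}\big)\langle u,e\rangle\,du\le\kappa_n\rho+n\int(D_i^k+D_j^k)\,du .
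$$

By (12), the total excess of $\|x_i-x_j\|$ over $\kappa_n\rho$ is at most $2n$.

For part 2, let $ij$ be an edge. Then $|W_i(o)-W_j(o)|\le\beta(W_i(o)+1)$ for every $o$, and $\|W_i\|_1\ge W_i(i)\ge N$. Hence

$$
\|\pi_i-\pi_j\|_1\le2\|W_i-W_j\|_1/\|W_i\|_1\le4\beta .
$$

If $\pi_i(o)>0$, both $i$ and $j$ are within $R$ hops of $o$. We may therefore write

$$
\hat y_i-\hat y_j=\sum_o\pi_i(o)(y_i^o-y_j^o)+\sum_o\big(\pi_i(o)-\pi_j(o)\big)y_j^o,
$$

which has norm at most $\rho+4\beta$. In slot $k$ each action $x_i(t)$ is within $\beta$ of $\hat y_i(k-2R)$. Neighbors thus stay within $\rho+6\beta=c\rho$.

Since $f_i(t,x_i^\dagger)\le0$, we always have $f_i\le2$, which gives the bound $2T$. Now fix $i$ and a ball $Q$ of the cover. Let $\varphi(k)=n\,w(K_i(k)\cap Q)$ if this set is nonempty, and $\varphi(k)=-2$ otherwise. The sequence $\varphi$ is nonincreasing and lies in $[-2,n]$. If agent $i$ uses $Q$ in slot $k$, then

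$$
f_i(t,x_i(t))\le\varphi(k-2R)-\varphi(k+1).
$$

This follows from (1) if $K_i(k+1)\cap Q$ is nonempty, and from $f_i\le2$ otherwise. The right side is nonnegative and its sum over all slots is at most $(2R+1)(n+2)$. Summing over the $M_\beta$ balls completes the proof. ∎

We now add costs. The first step is to record the properties of the learner (3).

**Lemma 2.** *Let $v$ be measurable with $\|v(t)\|\le G\le b_0$, and put $\Lambda_T=(2n+6)(2+\log_2(1+T))$.*

1. *In slot $k$, the point $y(t)$ lies in $K(k)$, moves with speed at most $G/b_0$, and is within $3J(k+1)$ of $K(k+1)$. Its jump at time $k$ has length at most $J(k)$.*
2. *For every $x\in K(T)$,*
$$
\int_0^T\langle v(t),y(t)-x\rangle\,dt+\frac{b_0}2\sum_{k=1}^TJ(k)\le nb_0 .
$$
3. $\sum_{k=1}^TJ(k)\le\Lambda_T$.

*Proof.* See Appendix B. ∎

**Theorem 3 (Optimality).** *Suppose Assumptions 1 and 2 hold and the degrees are at most $\Delta$, where $\Delta\ge2$. Let $c_0\ge1$ and let the anchor have $\mathcal F_T(c_0)\le\mathcal F^0$. Then the learning strategy with parameters (4) has*

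$$
\mathcal R_T\le N\big(nb_0+\tfrac12\big),\qquad\mathcal F_T(c_0+4\sigma/\rho)\le\mathcal F^0+3q\Lambda_T. \tag{13}
$$

*Consequently $\mathcal R_T=O(N)$ is attainable with $\mathcal F_T(c)=O(\log(1+T))$ if $c>\kappa_n$, and with $\mathcal F_T(c)=O(\log T+\log N)$ if $c>1$. The constants depend only on $n,c,\rho,\Delta$.*

*Proof.* By (4), $(q+1)G/b_0\le\sigma/2$. For $t$ in slot $k$ and $1\le l\le q$, Lemma 2 therefore gives

$$
\|y_i(t)-y_i(k-l)\|\le\frac\sigma2+\sum_{k'=k-l+1}^kJ_i(k'). \tag{14}
$$

We begin with the fit. In slot $k$, convexity and Lemma 2 give

$$
[f_i(t,x_i(t))]^+\le[f_i(t,z_i(t))]^++3J_i(k+1).
$$

The total local violation is thus at most $\mathcal F^0+3\Lambda_T$. For an edge $ij$, with the weights evaluated at $k-q$, (7) yields

$$
x_i-x_j=(1-\alpha_i)(y_i-y_j)+\alpha_i(z_i-z_j)+(\alpha_i-\alpha_j)(z_j-y_j).
$$

The last term has norm at most $2/q\le\sigma$. If the edge was stretched at time $k-q$, then $\alpha_i=1$ and the first term vanishes. Otherwise (14) bounds $\|y_i(t)-y_j(t)\|$ by $\rho+3\sigma$ plus the recent values of $J_i$ and $J_j$. In both cases,

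$$
\|x_i-x_j\|\le c_0\rho+4\sigma+\big[\|z_i-z_j\|-c_0\rho\big]^++\sum_{k'=k-q+1}^k\big(J_i(k')+J_j(k')\big).
$$

The total excess over $c_0\rho+4\sigma$ is at most $\mathcal F^0+2q\Lambda_T$. This proves the fit bound.

For the regret, fix $x^\dagger\in\mathcal X^\dagger$. Let $\omega(k)$ be the number of edges stretched at time $k$, and put $\bar\omega=\sum_{k=0}^{T-1}\omega(k-1)$. At most $\Delta^q$ nodes are within $q-1$ hops of a given node, so $\sum_i\alpha_i(k)\le2\Delta^q\omega(k)$. Also $\|x_i(t)-y_i(t)\|\le2\alpha_i(k-q)$, and $\omega(k)=0$ for $k\le0$. By (6) and convexity, the regret against $x^\dagger$ is at most

$$
\frac N2+4\Delta^q\bar\omega+\sum_i\int_0^T\langle\nabla\hat f_{0i}(t,y_i),\,y_i-x_i^\dagger\rangle\,dt. \tag{15}
$$

If $ij$ is stretched at time $k-1$ and $t$ is in slot $k$, then (14) with $l=1$ gives

$$
\big\langle e_{ij}(k-1),\ y_i(t)-y_j(t)-(x_i^\dagger-x_j^\dagger)\big\rangle\ge\sigma-J_i(k)-J_j(k).
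$$

Since $e_{ji}=-e_{ij}$, summing over edges yields

$$
\sum_i\sum_{j\in\mathcal N_i}\langle e_{ij}(k-1),\,y_i(t)-x_i^\dagger\rangle\ge\sigma\,\omega(k-1)-\Delta\sum_iJ_i(k).
$$

Now sum part 2 of Lemma 2 over the agents and substitute (5). The last term of (15) is then at most

$$
Nnb_0-P\sigma\bar\omega-\Big(\frac{b_0}2-P\Delta\Big)\sum_i\sum_{k=1}^TJ_i(k).
$$

Because $P\sigma=4\Delta^q$ and $b_0\ge2P\Delta$, the regret bound follows.

For $c>\kappa_n$, use the refinement anchor with $c_0=\kappa_n$. For general $c>1$, use the patching anchor with $c_0=(1+c)/2$. In each case take $\sigma=(c-c_0)\rho/4$ and apply Theorem 2. ∎

**Corollary 1 (The Threshold).** *If $c\ge\kappa_n$, then $(c,\rho)$ is scalable for every $\rho>0$. If $1\le c<\kappa_n$, then $(c,\rho)$ is not scalable for any $\rho\le\rho_0(n,c)$.*

*Proof.* The second assertion follows from Theorem 1 on networks of degree three and large girth. For the first, it suffices to treat $c=\kappa_n$ and $T\ge2$. Use the refinement anchor and $\sigma=4\log\Delta/\log T$. Then $q=O(\log T)$ and $\Delta^q\le\Delta\sqrt T$. By (13), $\mathcal R_T=O(N\sqrt T\log^3T)$ and

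$$
\mathcal F_T(\kappa_n)\le2n+3q\Lambda_T+4\sigma T=O(T/\log T).\qquad∎
$$

### A. Saddle Point Dynamics Without Latency

The controller of [1] reads the states of its neighbors instantly, so it does not obey Assumption 3. It is nevertheless subject to Proposition 1. In a test environment, with gain $\varepsilon$, it takes the form

$$
\dot x_i=\Pi_B\Big[x_i,\,-\varepsilon\lambda_i\zeta_i-2\varepsilon\sum_{j\in\mathcal N_i}(\mu_{ij}+\mu_{ji})(x_i-x_j)\Big],\qquad\zeta_i\in\partial f_i(x_i),
$$

$$
\dot\lambda_i=\Pi_+[\lambda_i,\varepsilon f_i(x_i)],\qquad\dot\mu_{ij}=\Pi_+\big[\mu_{ij},\varepsilon(\|x_i-x_j\|^2-\gamma)\big].
$$

Here $\Pi$ projects its second argument onto the tangent cone at its first. The multipliers start at zero, and the initial actions do not depend on the environment.

**Corollary 2.** *Let $1\le c<\kappa_n$, $\rho\le\rho_0(n,c)$ and $\gamma=c^2\rho^2$. For every gain $\varepsilon$ and every $T$, there are a network of degree three and a test environment in which the solutions of these dynamics satisfy (9) with $\tau=T$.*

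*Proof.* On a 3-regular network, compare solutions in two test environments, marking the second with primes. Put

$$
V_j=\|x_j-x_j'\|^2+(\lambda_j-\lambda_j')^2+\sum_{l\in\mathcal N_j}(\mu_{jl}-\mu_{jl}')^2,
$$

so that $V_j(0)=0$. Suppose node $j$ has the same constraint in both environments. Each projection subtracts a normal vector, and normal cones are monotone, so removing the projections can only increase $\dot V_j$. The terms involving $f_j$ then contribute $2\varepsilon$ times

$$
(\lambda_j-\lambda_j')\big(f_j(x_j)-f_j(x_j')\big)-\langle x_j-x_j',\,\lambda_j\zeta_j-\lambda_j'\zeta_j'\rangle,
$$

which is nonpositive by convexity.

The other terms of the vector field are polynomials in the states of $j$ and its neighbors. All multipliers stay in $[0,4\varepsilon T]$, so these terms are Lipschitz. Hence there is $L=L(\varepsilon,T)$ such that $V_l\le L$ at every node, and $\dot V_j\le L\max_{d(j,l)\le1}V_l$ at every node where the environments agree.

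If they agree within $r$ hops of $i$, integrating $r$ times gives $V_i(t)\le L(LT)^r/r!$ on $[0,T]$. For $r$ large this implies (8). Apply Proposition 1 on a network of sufficiently large girth. ∎

Below the threshold, then, no gain chosen independently of the network gives even the signed fit of [1] a sublinear bound that is uniform over networks.

**Remark 2.** The proof of part 1 of Theorem 2 also works for $\rho=0$, the case of a common feasible action. Summing along a shortest path then gives $\int_0^T\|x_i-x_j\|\,dt\le2n\,d(i,j)$ and $\int_0^T[f_j(t,x_i(t))]^+dt\le n(1+2d(i,j))$. Without costs, the refinement strategy therefore keeps the disagreement and the accumulated global violations considered in [1] bounded in $T$.

## V. Numerical Examples

The threshold has the closed form

$$
\kappa_n=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}\sim\sqrt{2n/\pi}.
$$

In terms of the parameter of [1], the condition $c\ge\kappa_n$ reads $\gamma\ge\kappa_n^2\rho^2$. Evaluating the formula gives the following values.

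| $n$ | $\kappa_n$ | critical $\gamma/\rho^2$ |
|---|---|---|
| 2 | $4/\pi$ | $\approx1.62$ |
| 3 | $3/2$ | $2.25$ |
| 4 | $16/(3\pi)$ | $\approx2.88$ |
| 128 | $\approx9.04$ | $\approx81.8$ |

For planar actions, allowing neighbors 28% more distance than the clairvoyant needs gives fit at most $4$ on every network. Allowing 27% more leaves, for small $\rho$, a worst case fit of order $\min\{T,\log N\}$. The last row is the dimension of the classifier in the experiments of [1].

## VI. Conclusion

We determined when the fit of online learning with local and proximity constraints can be made independent of the network, under unit latency and for small $\rho$. This is possible exactly when the proximity radius is at least $\kappa_n$ times the clairvoyant one. For ratios strictly between $1$ and $\kappa_n$, the optimal worst case fit has order $\min\{T,\log N\}$. On networks of bounded degree, adding costs does not move the threshold for sublinear performance.

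We have no matching upper bound at $c=1$, and we do not claim that the $\log T$ term in Theorem 3 is necessary. Our strategies exchange convex sets, and the regret constant is exponential in $1/\sigma$. Whether the threshold can be reached with short messages and first order updates remains open.

## Appendix

### A. Proof of Lemma 1

*A finite identity.* Approximate the sign function by a continuous function and then by a polynomial. Since $c<\kappa_n$, this gives a polynomial $\psi$ with $|\psi|\le1$ on $[-1,1]$ such that $\nu=\int u_1\psi(u_1)\,du$ satisfies $n\nu>c$. By rotational symmetry,

$$
\int v\,\psi(\langle v,u\rangle)\,dv=\nu u\qquad\text{for every unit vector }u,
$$

where the integral is over the sphere. As $v$ ranges over the sphere, the maps $u\mapsto v\,\psi(\langle v,u\rangle)$ form a compact subset of a finite dimensional space. Carathéodory's theorem therefore gives unit vectors $v_1,\dots,v_m$ and positive weights $\chi_k$ with sum one such that

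$$
\sum_{k=1}^m\chi_k\,v_k\,\psi_k(u)=\nu u\quad(u\in\mathbb R^n),\qquad\text{where }\psi_k(u)=\|u\|\,\psi\big(\langle v_k,u\rangle/\|u\|\big) \tag{16}
$$

and $\psi_k(0)=0$.

Let $M$ bound the norms of the Hessians of all $\psi_k$ on the unit sphere. At a unit vector $u$ these Hessians annihilate $u$, by homogeneity, while the Hessian of the norm is the projection onto $u^\perp$. Hence, for $|s|\le1$, the function $M\|u\|+s\psi_k(u)$ is convex on every segment that avoids the origin. By continuity it is convex on $\mathbb R^n$.

*Constants.* Choose $\delta\in(0,1]$ and a positive integer $\ell$ with $(1+3m/\ell)(c+3\delta)<n\nu$. Put $\eta=\ell\rho$ and $\epsilon=\eta m(M+1)+2\rho$. Choose $\rho_0$ so small that, for all $\rho\le\rho_0$,

$$
(1+3m/\ell)(c+3\delta)<n\nu(1-2\epsilon). \tag{17}
$$

In particular $\epsilon<1/2$.

*The sets.* For $z\in\mathbb R^n$, define $a(z)\in\mathbb R^m$ by $a_k(z)=\chi_k\langle v_k,z\rangle/(\nu\eta)$. Consider the compact convex set

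$$
Z=\{a\in\mathbb R^m:\ \|a-a(z)\|_\infty\le1\text{ for some }z\text{ with }\|z\|\le1/2\}.
$$

For $a\in Z$, put $h_a(u)=\eta\sum_k(M\|u\|+a_k\psi_k(u))$. For any $z$ as in the definition of $Z$, (16) gives

$$
h_a(u)=\langle z,u\rangle+\eta\sum_k\big(M\|u\|+(a_k-a_k(z))\psi_k(u)\big).
$$

This function is convex and positively homogeneous. It is therefore the support function of a nonempty compact convex set $C(a)$, and

$$
C(a)\subseteq z+\eta m(M+1)B\subseteq B. \tag{18}
$$

Since $|\psi_k|\le1$ on the sphere, the Hausdorff distance between $C(a)$ and $C(a')$ is at most $\eta\|a-a'\|_1$.

*The graph.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For each $a\in Z\cap\mathbb Z^m$, take a path with vertices $(a,1),\dots,(a,2m)$, all carrying the set $C(a)$. Whenever $a$ and $a+e_k$ both lie in $Z\cap\mathbb Z^m$, join $(a,k)$ to $(a+e_k,m+k)$ by a new path of $\ell$ edges. The vertex $l$ steps along this path carries $C(a+le_k/\ell)$. The resulting graph $H$ is finite and simple, has degree at most three, and satisfies part 1.

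*No selection exists.* Suppose there are points as in part 2, and let $p(a)$ be the point at the vertex $(a,1)$. The vertices $(a,1)$ and $(a+e_k,1)$ are at most $\ell+3m$ edges apart, so

$$
\|p(a+e_k)-p(a)\|\le\Gamma_0:=(\ell+3m)(c+3\delta)\rho .
$$

Extend $p$ multilinearly to every unit lattice cube whose vertices lie in $Z$. These extensions agree on common faces. Inside each cube, $\partial_kp$ is a convex combination of the differences above, so $\|\partial_kp\|\le\Gamma_0$.

If $\|z\|\le1/2$, every unit lattice cube containing $a(z)$ has all its vertices in $Z$. Thus $\phi(z)=p(a(z))$ is defined on $B/2$. It is continuous, and polynomial on each of finitely many convex pieces, so it is Lipschitz. By (18), $\phi(z)$ is a convex combination of points within $\epsilon$ of $z$, so $\|\phi(z)-z\|\le\epsilon$. By the divergence theorem, the mean of $\operatorname{div}\phi$ over $B/2$ is

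$$
2n\int\langle\phi(u/2),u\rangle\,du\ \ge\ n(1-2\epsilon).
$$

On the other hand, each $a_k(z)$ is a nonzero linear function. Hence $a(z)$ is interior to a cube for almost every $z$, and at those points

$$
\operatorname{div}\phi(z)=\sum_k\frac{\chi_k}{\nu\eta}\big\langle v_k,\partial_kp(a(z))\big\rangle\le\frac{\Gamma_0}{\nu\eta}=\frac{(1+3m/\ell)(c+3\delta)}{\nu}.
$$

Together, the last two inequalities contradict (17). ∎

### B. Proof of Lemma 2

We have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|=n$. The function $h_K$ is 1-Lipschitz, and its gradient lies in $K$ wherever it exists. Differentiating $\Psi$ and integrating by parts gives

$$
Y(K,b,\theta):=\nabla_\theta\Psi(K,b,\theta)=\mathbb E\,\nabla h_K(\theta+b\xi)=\frac1b\,\mathbb E\Big[h_K(\theta+b\xi)\frac{\xi}{\|\xi\|}\Big].
$$

The first expectation shows that $Y\in K$. The second shows that $Y$ is $(1/b)$-Lipschitz in $\theta$, and that for $K'\subseteq K$,

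$$
\|Y(K,b,\theta)-Y(K',b,\theta)\|\le\frac{\Psi(K,b,\theta)-\Psi(K',b,\theta)}b. \tag{19}
$$

Since $B$ has diameter two, the bounds on speed and jumps follow.

The right side of (19) is the expectation of a nonnegative function of $\theta+b\xi$. Moving $\theta$ by at most $G\le b$ changes the density of $\theta+b\xi$ by a factor of at most $e$. For $t$ in slot $k$, we may therefore compare (19) at $\theta(t)$ with its right side at $\theta(k+1)$. This gives $\operatorname{dist}(y(t),K(k+1))\le e\,I(k+1)\le3J(k+1)$ and completes part 1.

Next, follow the value of $\Psi$ along the trajectory. It starts at $nb_0$, and inside each slot its derivative is $-\langle v,y\rangle$. Let $b_k$ be the value of $b$ just before time $k\ge1$. At time $k$, the change of set lowers $\Psi$ by at least $b_kI(k)$, and a doubling raises it by at most $nb_k$. The final value is at least $\langle x,\theta(T)\rangle=-\int_0^T\langle v,x\rangle\,dt$. Hence

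$$
\int_0^T\langle v,y-x\rangle\,dt+\sum_{k=1}^Tb_kI(k)-n\sum_{\text{doubling times }k\le T}b_k\le nb_0 .
$$

Group the times $k$ into epochs according to the value of $b_k$. In an epoch that ends with a doubling, the sum $\Sigma$ of the values $I(k)$ is at least $2n+2$, so $\Sigma-n\ge(\Sigma+2)/2$. The values $J(k)$ in that epoch sum to $\Sigma+2$. In an unfinished epoch, $J=I$. It follows that

$$
\int_0^T\langle v,y-x\rangle\,dt+\frac12\sum_{k=1}^Tb_kJ(k)\le nb_0, \tag{20}
$$

which implies part 2.

The integral in (20) is at least $-2b_0T$. If there are $p\ge1$ doublings, the last completed epoch contributes at least $2^{p-1}b_0(n+2)$ to the second term. Thus $2^{p-1}(n+2)\le n+2T$, and $p\le1+\log_2(1+T)$. There are at most $p+1$ epochs, and in each of them the values $J(k)$ sum to at most $2n+6$. This proves part 3. ∎

## References

[1] S. Paternain, S. Lee, M. M. Zavlanos and A. Ribeiro, "Distributed constrained online learning," arXiv:1903.06310, 2019.

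[2] S. Paternain and A. Ribeiro, "Online learning of feasible strategies in unknown environments," *IEEE Trans. Automatic Control*, 2017.

[3] A. Koppel, B. M. Sadler and A. Ribeiro, "Proximity without consensus in online multi-agent optimization," *IEEE Trans. Signal Processing*, 2017.

[4] Y. Yu, X. Li, L. Li and L. Xie, "Distributed online optimization for heterogeneous linear multi-agent systems with coupled constraints," arXiv:2306.14037, 2023.

[5] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[6] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[7] X. Yi, X. Li, T. Yang, L. Xie, T. Chai and K. H. Johansson, "Regret and cumulative constraint violation analysis for distributed online constrained convex optimization," arXiv:2105.00321, 2021.

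[8] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, 1989.

[9] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally," *SODA*, 2020.

[10] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, 2018.

[11] P. Shvartsman, "On the core of a low dimensional set-valued mapping," arXiv:2102.07609, 2021.

[12] T. Feder and M. Y. Vardi, "The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory," *SIAM J. Computing*, 1998.

[13] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, 1992.

[14] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Computer and System Sciences*, 2005.

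[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 1963.
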